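# Frozen Towers: A Sharp 3/4 Exponent for the Rademacher Complexity of Dual Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A distilled retriever often keeps a fixed document encoder and trains only its query encoder. We study how much statistical complexity this can save. Consider arbitrary encoder classes with values in the unit ball of $\mathbb R^k$. Let $\rho$ be the Rademacher complexity of their inner-product scores. Let $\delta$ be the largest complexity that remains when either tower is frozen at a member of its class.

We prove that on every sample $\rho\lesssim(k\delta)^{3/4}$, up to logarithmic factors in $k$ and the sample size. The exponent $3/4$ of $\delta$ is optimal for every fixed $k$, including $k=1$. The best power of $k$ lies between $3/8$ and $3/4$. When both complexities are maximized over samples of size $n$, we prove $\rho\lesssim\sqrt k\,(\delta+1/n)$, which is tight up to logarithmic factors. For a student whose two towers share a class, this determines the largest distribution-free gain from freezing in the uniform deviation term of the EmbedDistill analysis, up to logarithms and an additive $n^{-1/2}$.

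## 1 Introduction

A dual encoder scores a query $q$ and a document $d$ by an inner product $\langle f(q),g(d)\rangle$. Documents can be encoded offline, so a small student may reuse the document index of its teacher. Kim et al. (2023) recommend this design in their distillation method EmbedDistill.

Part of their justification is statistical. Their bound on the teacher-student gap contains the uniform deviation of the student's distillation risk. Their Proposition 3.2 bounds this deviation by one entropy integral when both towers are trained, and by a smaller one when the document tower is frozen. If the two encoder classes have the same covering numbers, the integrals differ by a factor of $\sqrt2$. Comparing two upper bounds, however, leaves the underlying question open:

> *By how much can freezing one tower lower the complexity of a dual encoder?*

The question needs some care. Freezing a tower at zero removes all complexity, and so does freezing a rich tower whose partner is already fixed. We therefore compare the joint complexity $\rho$ with the *largest* frozen complexity $\delta$, taken over both towers and all encoders in their classes. A guarantee that is uniform in the frozen encoder, as that of Kim et al. is, must bound $\delta$ when applied to each tower.

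Our results concern embeddings of dimension $k$ and norm at most one.

- **A lower bound on every sample.** Up to logarithmic factors, $\delta\gtrsim\rho^{4/3}/k$, with no further assumption on the classes (Sec. 3).
- **Optimality of the exponent.** There are identical query and document classes with $\delta\lesssim\rho^{4/3}/\sqrt k$ and $\rho$ arbitrarily small. Freezing can thus gain a power of the sample size, even for scalar embeddings (Sec. 5.1).
- **A distribution-free lower bound.** If both towers share a class, freezing the document tower lowers the worst-case uniform deviation by at most a factor $\sqrt k$, up to logarithms and an additive $n^{-1/2}$ (Sec. 3).
- **A matching separation between students.** For $n\ge k$, there is a class on which every learner that sees only $n$ teacher scores has constant worst-case excess risk. Inheriting the teacher's document encoder gives excess risk $O(\sqrt{\log(2n)/k})$ (Sec. 5.2).

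Earlier bounds for inner-product classes use the complexity of the encoders themselves or of their coordinates (Maurer, 2016; Foster and Rakhlin, 2019; Zhao and Li, 2026). Those quantities are not controlled by $\delta$, because an encoder can vary in ways that no frozen partner detects. We know of no earlier comparison of $\rho$ with $\delta$ for general classes.

## 2 Background

Let $\mathscr Q$ and $\mathscr D$ be countable query and document spaces. Let $\mathscr F$ and $\mathscr G$ be nonempty classes of maps from these spaces into the Euclidean unit ball of $\mathbb R^k$. Other norm bounds follow by rescaling. Throughout, $C$ denotes an absolute constant that may change between occurrences, and
$$L=\log(3nk).$$

### 2.1 Score-based distillation

With $\sigma$ the sigmoid, the cross-entropy between a student score $v$ and a teacher score $v'$ is
$$\ell_{\rm d}(v,v')=-\sigma(v')\log\sigma(v)-(1-\sigma(v'))\log(1-\sigma(v)).$$
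For a teacher scorer $\psi$ and i.i.d. pairs $(q_i,d_i)$, the uniform deviation is
$$\mathscr E_n(\mathscr F,\mathscr G)=\sup_{f,g}\Big|\frac1n\sum_{i=1}^n\ell_{\rm d}\big(\langle f(q_i),g(d_i)\rangle,\psi(q_i,d_i)\big)-\mathbb E\,\ell_{\rm d}\big(\langle f(q),g(d)\rangle,\psi(q,d)\big)\Big|.$$
Let $\mathscr E_n^*(\mathscr F,\mathscr G)$ be the supremum of its expectation over all distributions and teacher scorers. The *excess risk* of a student is its expected loss minus the loss of predicting $\psi$ itself.

### 2.2 Joint and frozen complexity

Fix a sample $S=((q_i,d_i))_{i\in[n]}$, with repetitions allowed. Write $f_i=f(q_i)$, $g_i=g(d_i)$ and
$$fg=(\langle f_i,g_i\rangle)_{i\in[n]}\in\mathbb R^n.$$
For $T\subset\mathbb R^n$ and independent uniform signs $\varepsilon_i$, put
$$\operatorname{Rad}(T)=\frac1n\,\mathbb E\sup_{t\in T}\sum_i\varepsilon_it_i.$$

**Slices.** We call the sets $\mathscr Fg=\{fg:f\in\mathscr F\}$ for $g\in\mathscr G$, and $f\mathscr G$ for $f\in\mathscr F$, the *slices* of $\mathscr F\mathscr G$. The joint and frozen complexities are
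$$\rho_S=\operatorname{Rad}(\mathscr F\mathscr G),\qquad\delta_S=\sup_{T\text{ a slice}}\operatorname{Rad}(T).$$
Clearly $\delta_S\le\rho_S\le1$. Their suprema over samples of size $n$ are denoted $\rho_n^*$ and $\delta_n^*$.

**Norms.** On $\mathbb R^n$ we use $\|t\|_1=\frac1n\sum|t_i|$, $\|t\|_2^2=\frac1n\sum t_i^2$ and $\|t\|_\infty=\max|t_i|$. Covers are in $\|\cdot\|_2$ unless stated otherwise. The ordinary Euclidean norm is $|\cdot|$.

## 3 Uniform deviation: Limits of freezing a tower

Our main result holds sample by sample. Proofs for this section are in Appendix A.

**Theorem 3.1 (Every sample).** *For all $\mathscr F,\mathscr G$ as in Sec. 2 and every sample $S$ of size $n$,*
$$\rho_S\le CL^5\,(k\,\delta_S)^{3/4}.$$

Thus some frozen encoder always leaves complexity at least $\rho_S^{4/3}/k$, up to logarithms. Proposition 5.1 shows that the exponent is optimal for each fixed $k$.

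The relation becomes linear when the sample is also chosen adversarially.

**Theorem 3.2 (Worst-case samples).** *For all $\mathscr F,\mathscr G$ as in Sec. 2,*
$$\rho_n^*\le CL^2\sqrt k\,\big(\delta_n^*+1/n\big).$$

If the two towers share a class, it is enough to consider freezing the document tower.

**Corollary 3.3.** *If $\mathscr Q=\mathscr D$ and $\mathscr F=\mathscr G$, then*
$$\mathscr E_n^*(\mathscr F,\mathscr F)\le CL^2\sqrt k\,\Big(\sup_{g\in\mathscr F}\mathscr E_n^*(\mathscr F,\{g\})+\frac1{\sqrt n}\Big).$$

Proposition 5.2 attains a ratio of order $\sqrt{k/\log(2n)}$. The gain from freezing can therefore far exceed the factor $\sqrt2$ between the two entropy integrals, and the corollary gives its limit.

**Remark.** In Theorem 3.1 the worst frozen encoder is chosen for the given sample. The supremum cannot be moved outside an expectation over $S$. To see this, take $k=1$ and the uniform distribution on $\{(x,x):x\in[N]\}$. Let both classes consist of the indicators of sets of size at most $n$. Each fixed slice has expected complexity at most $n/N$, while $\mathbb E\rho_S\to1/2$ as $N\to\infty$.

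## 4 Describing a dual encoder through its slices

Fix $S$ and an arbitrary rule that selects a pair $(f,g)\in\mathscr F\times\mathscr G$ for each $\varepsilon\in\{\pm1\}^n$. Put $y=fg$. To bound $\rho_S$, it suffices to bound $\frac1n\mathbb E\sum_i\varepsilon_iy_i$ for every such rule.

A *message* is a function of $\varepsilon$, and its *length* is the logarithm of the number of values it takes. We show that short messages describe $y$ accurately in two senses. Both results are proved in Appendix B.

### 4.1 Accuracy on every pair

For $I\subset[n]$, let $w(T,I)=\mathbb E\sup_{t\in T}\sum_{i\in I}\varepsilon_it_i$.

**Proposition 4.1.** *Let $s\ge1$ be an integer and $\gamma\ge n^{-4}$. Suppose $w(T,I)\le\gamma(s+|I|)$ for every slice $T$ and every $I\subset[n]$. Then $\mathscr F\mathscr G$ has a $128\gamma$-cover in $\|\cdot\|_\infty$ with at most $\exp(CkL^2s)$ points.*

This is a sample compression argument applied to one tower at a time. It suffices for Theorem 3.2.

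### 4.2 Accuracy on most pairs

**Proposition 4.2.** *Suppose $\delta_S\ge n^{-4}$, and let $s\in[n]$. There is a number $\Lambda$ with*
$$\delta_S\le\Lambda\le CL\,\delta_S\sqrt{kn/s}$$
*such that, for every $\gamma$ with $\Lambda\le\gamma\le1$, some $\mathbb R^n$-valued message $V$ of length at most $CkL^6s$ satisfies*
$$\frac1n\,\mathbb E\,\#\{i:|y_i-V_i|>2\gamma\}\le\frac{CL\Lambda}{\gamma}.$$

The message reveals the scores of $f$ against a sequence of document encoders, which we call *anchors*. Suppose the current estimate of $f$ gives wrong scores against $g$ on a small set $P$ of pairs. Naming $g$ may be too expensive, and a random anchor may detect almost none of the errors.

The main step shows that an anchor from a short list detects errors on an $\Omega(1/L)$ fraction of $P$. Detected errors shrink a conditional covariance determinant, which limits the process to about $k$ rounds.

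Together the propositions explain the exponent. Ignoring logarithms, a message of length $k\theta n$ gives maximum error $\min(1,\delta/\theta)$ and mean absolute error $\delta\sqrt{k/\theta}$. Their product bounds the mean squared error. The corresponding term in a chaining sum is largest at $\theta=\delta$, where it equals $(k\delta)^{3/4}$.

## 5 Examples

Both examples use one class $\mathscr H$ for both towers.

### 5.1 The exponent 3/4 is attained

**Proposition 5.1.** *Let $k,b\ge1$ and $h\ge kb^2$ be integers, and let $n=hb^2$. There are a class $\mathscr F=\mathscr G=\mathscr H$ and a sample $S$ of size $n$ with*
$$\delta_S\le\frac{11}{b^2\sqrt k},\qquad\rho_S\ge\frac1{8b^{3/2}}.$$

Hence $\rho_S\ge(\sqrt k\,\delta_S)^{3/4}/C$. Fixing $k$, taking $h=kb^2$ and letting $b\to\infty$ rules out every larger exponent of $\delta_S$ in Theorem 3.1, whatever the power of $L$.

*Proof.* Use $2n$ distinct texts $q_i,d_i$, and let every encoder assign the same vector to $q_i$ and $d_i$. The two kinds of slices then coincide.

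Put $M=16^h$. For $a\in[M]$ and $i\in[n]$, independently draw $\xi_i^a\sim\mathrm{Bernoulli}(1/b)$, a uniform $z_i^a\in\{\pm k^{-1/2}\}^k$, and a uniform sign $\chi_i^a$. Let $\mathscr H$ consist of zero and the encoders
$$u^a=(\xi_i^az_i^a)_i,\qquad v^a=(\chi_i^a\xi_i^az_i^a)_i.$$

**Frozen complexity.** Fix $g\in\{u^a,v^a\}$. Let $T_g$ consist of zero and the vectors $fg$ where $f$ has an index other than $a$. For each such $f$, averaging over the construction and $\varepsilon$ gives
$$\mathbb E\exp\Big(\sqrt k\sum_i\varepsilon_i(fg)_i\Big)\le\big(1+b^{-2}(e^{1/2}-1)\big)^n\le e^h.$$
By Jensen's inequality, $\mathbb E\exp(\sqrt k\,n\operatorname{Rad}(T_g))\le2Me^h$. Apply Markov's inequality and a union bound over the $2M$ choices of $g$. With probability at least $3/4$, all of them satisfy
$$\sqrt k\,n\operatorname{Rad}(T_g)\le\log(16M^2e^h)\le10h.$$
The remaining vectors $u^ag$ and $v^ag$ add at most $n^{-1/2}\le1/(b^2\sqrt k)$ to the complexity. This gives the bound on $\delta_S$.

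**Joint complexity.** We have $(v^au^a)_i=\chi_i^a\xi_i^a$. Fix $\varepsilon$, and split $\sum_i\varepsilon_i\chi_i^a\xi_i^a$ into $h$ blocks of $b^2$ terms. Each block sum is symmetric, with variance $b$ and fourth moment at most $4b^2$. By the Paley–Zygmund inequality, it is at least $\sqrt b/2$ with probability at least $9/128>1/16$.

The whole sum is therefore at least $h\sqrt b/2$ with probability at least $1/M$. Some $a\in[M]$ reaches this value with probability at least $1-1/e>5/8$. Consequently, with probability at least $1/2$ over the construction, the value is reached for at least a quarter of all $\varepsilon$. Since $0\in\mathscr H$, this gives $\rho_S\ge h\sqrt b/(8n)$.

The two events have a common outcome. ∎

### 5.2 The factor √k is attained

**Proposition 5.2.** *For all $n\ge k\ge1$ there is a class $\mathscr F=\mathscr G=\mathscr H$ of unit-norm encoders on $\mathscr Q=\mathscr D=[2n]$ with the following properties.*

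1. *$\rho_n^*=1$ and $\delta_n^*\le C\sqrt{\log(2n)/k}$.*
2. *For every distribution and every teacher in $\mathscr H\times\mathscr H$, empirical risk minimization with the teacher's document encoder has expected excess risk at most $C\sqrt{\log(2n)/k}$.*
3. *Under one fixed distribution, every learner that sees only $n$ sampled pairs and their teacher scores has expected excess risk at least $1/20$ for some teacher in $\mathscr H\times\mathscr H$.*

*Moreover, $\mathscr E_n^*(\mathscr H,\mathscr H)\ge1/40$ and $\sup_{g\in\mathscr H}\mathscr E_n^*(\mathscr H,\{g\})\le C\sqrt{\log(2n)/k}$.*

*Proof.* For $a\in\{\pm1\}^{2n}$ and $x\in[2n]$, draw $u^a(x)$ independently and uniformly from $\{\pm k^{-1/2}\}^k$. Put $v^a(x)=a_xu^a(x)$, and let $\mathscr H$ consist of all $u^a$ and $v^a$.

**Part 1.** Since $\langle v^a(x),u^a(x)\rangle=a_x$, we have $\rho_n^*=1$.

By symmetry it suffices to freeze the document tower. Fix a sample and $g\in\{u^a,v^a\}$, and define
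$$z_x=\sum_{i:q_i=x}\varepsilon_ig(d_i),\qquad A^2=\sum_x|z_x|^2.$$
Then $\mathbb E_\varepsilon A^2=n$. Suppose $f$ has an index other than $a$. Given $\varepsilon$ and $g$, the quantity $\sum_i\varepsilon_i(fg)_i=\sum_x\langle f(x),z_x\rangle$ is a Rademacher sum whose coefficient vector has norm $A/\sqrt k$.

Let $Y$ be the largest absolute value of these sums divided by $A$, with $Y=0$ if $A=0$. Fact (F4) of Appendix A and Jensen's inequality give
$$\mathbb E\exp\big(\tfrac k4\,\mathbb E_\varepsilon Y^2\big)\le2^{2n+2}.$$
There are at most $(2n)^{2n}2^{2n+1}$ choices of the sample and $g$. Summing over them, we find a realization in which $\mathbb E_\varepsilon Y^2\le Cn\log(2n)/k$ for every choice. Including the two encoders with index $a$,
$$n\operatorname{Rad}(\mathscr Hg)\le\mathbb E_\varepsilon[YA]+2\sqrt n\le Cn\sqrt{\log(2n)/k}.$$

**Part 2.** The teacher lies in the student's class, so the excess risk is at most twice the uniform deviation. Part 1 and Eq. (2) in Appendix A bound that deviation.

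**Part 3.** Take the uniform distribution on the pairs $(x,x)$, and the teacher $(v^a,u^a)$ with $a$ uniform. A test pair is unseen with probability at least $1/2$. Its score is then a uniform sign independent of the data. By Pinsker's inequality, any prediction on it has expected excess loss at least $2(\sigma(1)-\frac12)^2>1/10$.

Applying Part 3 to empirical risk minimization over $\mathscr H\times\mathscr H$ gives $\mathscr E_n^*(\mathscr H,\mathscr H)\ge1/40$. ∎

## 6 Related work

**Frozen encoders in retrieval.** Proposition 3.2 of Kim et al. (2023) is our starting point. Wikum et al. (2026) show that learning a query encoder for a frozen index can be hard for statistical-query algorithms. That obstruction is computational, while our bounds are statistical.

**Vector contraction.** Maurer (2016) bounds Lipschitz compositions through a doubly indexed Rademacher process. Zhao and Li (2026) apply this to dual encoders. The result closest to Theorem 3.2 is due to Foster and Rakhlin (2019). For $\ell_\infty$-Lipschitz compositions, they obtain a factor $\widetilde O(\sqrt k)$ relative to the worst-case complexity of the coordinate classes, and show that a factor of order $k$ is needed on a fixed sample.

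These results do not give bounds in terms of $\delta$. If $\mathscr F$ and $\mathscr G$ take values in orthogonal subspaces, then $\delta=0$ however complex the coordinate classes are.

**Bilinear processes.** For a matrix with independent standard Gaussian entries, Chevet's inequality (1978) bounds the expected supremum of the bilinear form by the sum of its two frozen versions. Our form has a diagonal random matrix. Proposition 5.1 shows that the analogous statement fails polynomially, and Theorem 3.1 gives a replacement. Mendelson (2016) bounds product processes through the complexities of the factor classes.

**Proof techniques.** Lemma B.1 and its use on tensor powers are a form of the Welch bound (Welch, 1974). Proposition 4.1 follows the minimax compression argument of Moran and Yehudayoff (2016), with medians as in Hanneke et al. (2019). Lemma B.3 is a variant of the elliptical potential argument for posterior covariances (Hamidi and Bayati, 2021). Concentrating on repeatedly wrong examples comes from boosting (Freund, 1995). Chaining along increasingly informative descriptions appears in Asadi et al. (2018).

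## 7 Conclusion

Measured at the worst frozen encoder and up to logarithms, freezing can lower the complexity on a sample from $\rho$ to $\rho^{4/3}$ in fixed dimension, and no further. In the distribution-free setting the largest gain is a factor $\sqrt k$, up to logarithms and the stated additive terms.

**Limitations.** The optimal power of $k$ in Theorem 3.1 remains undetermined between $3/8$ and $3/4$, and we have not optimized the logarithms. The examples are random finite classes, so they do not predict the gain for a particular Transformer. An encoder inherited from a larger teacher is covered only if it is included in $\mathscr G$. We do not address approximation error.

## A Deferred proofs from Section 3

Besides symmetrization, we use four standard facts (see Ledoux and Talagrand, 1991).

**(F1) Contraction.** Applying a 1-Lipschitz function to each coordinate does not increase $\operatorname{Rad}$. In particular, $w(T,I)\le n\operatorname{Rad}(T)$.

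**(F2) Khintchine's inequality.** We have $\mathbb E|\sum\varepsilon_ia_i|\ge|a|/\sqrt2$. Applied to two points of $T$, this bounds their Euclidean distance by $3n\operatorname{Rad}(T)$. Changing one tower at a time, $\mathscr F\mathscr G$ has diameter at most $6\sqrt n\,\delta_S$ in $\|\cdot\|_2$ and $6n\delta_S$ in $\|\cdot\|_\infty$.

**(F3) Sudakov minoration.** A bounded $T\subset\mathbb R^n$ has an $r$-cover with at most $\exp(CnL\operatorname{Rad}(T)^2/r^2)$ points. This follows from the Gaussian statement, since (F1) bounds the Gaussian width by $C\sqrt L\,n\operatorname{Rad}(T)$.

**(F4) Sub-Gaussian tails.** If $|a|=1$, then $\mathbb E\exp(\langle\varepsilon,a\rangle^2/4)\le\sqrt2$. Hence $\mathbb E\max_{j\le N}\langle\varepsilon,a_j\rangle^2\le4\log(2N)$ for any $N$ unit vectors.

**Lemma A.1 (Chaining).** *Let $\mathcal A_0\subset\dots\subset\mathcal A_J$ be $\sigma$-fields on $\{\pm1\}^n$, with $\mathcal A_0$ trivial. Suppose $\mathcal A_j$ has at most $e^{H_j}$ atoms, where $H_j\ge1$. Put $D_j=\mathbb E\|y-\mathbb E[y|\mathcal A_j]\|_2^2$. Then*
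$$\frac1n\,\mathbb E\langle\varepsilon,y\rangle\le\sqrt{D_J}+C\sum_{j=1}^J\sqrt{H_jD_{j-1}/n}.$$

*Proof.* The increment $\mathbb E[y|\mathcal A_j]-\mathbb E[y|\mathcal A_{j-1}]$ takes at most $e^{H_j}$ values, and its expected squared $\|\cdot\|_2$-norm is at most $D_{j-1}$. Write it as its length times a unit vector, and apply Cauchy–Schwarz and (F4). The constant $\mathbb Ey$ contributes zero. The remainder $y-\mathbb E[y|\mathcal A_J]$ contributes at most $\sqrt{D_J}$. ∎

### A.1 Proof of Theorem 3.1

Write $\delta=\delta_S$. If $\delta<n^{-4}$, then (F2) gives $\rho_S\le6n\delta\le6\delta^{3/4}$. So assume $\delta\ge n^{-4}$.

Fix $s\in[n]$ and put $\theta=s/n$. By (F1), Proposition 4.1 applies with $\gamma=\delta/\theta$. Let the message $M_s$ consist of:

- a point of the resulting cover within $128\delta/\theta$ of $y$;
- the messages of Proposition 4.2 for all $\gamma\in\{\Lambda,2\Lambda,4\Lambda,\dots\}\cap(0,1]$.

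There are at most $CL$ such values of $\gamma$, so $M_s$ has length at most $CkL^7s$.

Let $\mathcal A$ be any $\sigma$-field for which $M_s$ is measurable, and let $y'$ be a conditionally independent copy of $y$ given $\mathcal A$. The two copies share their message. Thus $\|y-y'\|_\infty\le\min(2,256\delta/\theta)$. Also, for each $\gamma$ in the list, the expected fraction of coordinates with $|y_i-y_i'|>4\gamma$ is at most $CL\Lambda/\gamma$.

Summing over the ranges $(4\gamma,8\gamma]$ gives
$$\mathbb E\|y-y'\|_1\le CL^2\Lambda\le CL^3\delta\sqrt{k/\theta}.$$
This holds trivially if $\Lambda>1$. Since $\|t\|_2^2\le\|t\|_1\|t\|_\infty$,
$$\mathbb E\|y-\mathbb E[y|\mathcal A]\|_2^2=\tfrac12\mathbb E\|y-y'\|_2^2\le CL^3\delta\sqrt{k/\theta}\,\min(1,\delta/\theta).\tag{1}$$

Let $J=\lfloor\log_2n\rfloor+1$ and $\theta_j=2^{j-1}/n$. For $1\le j\le J$, let $\mathcal A_j$ be generated by $M_1,M_2,M_4,\dots,M_{2^{j-1}}$. We may take $H_j=CkL^7n\theta_j$, and $D_j$ satisfies (1) with $\theta=\theta_j$. By (F2), so does $D_0$. Therefore
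$$\frac{H_jD_{j-1}}n\le CL^{10}(k\delta)^{3/2}\min\Big(\sqrt{\theta_j/\delta},\sqrt{\delta/\theta_j}\Big).$$
These bounds decay geometrically on both sides of $\theta_j=\delta$, so their square roots sum to at most $CL^5(k\delta)^{3/4}$. Finally, $\theta_J>1/2$ gives $\sqrt{D_J}\le CL^{3/2}k^{1/4}\delta$. Lemma A.1 completes the proof. ∎

### A.2 Proof of Theorem 3.2

Put $\delta=\delta_n^*+1/n$. Fix a sample, a slice $T$ and a nonempty $I\subset[n]$. Form a new sample by repeating each pair indexed by $I$ exactly $b=\lfloor n/|I|\rfloor$ times and padding arbitrarily.

Let $Z_i$ be the sum of the $b$ signs attached to pair $i$. By (F1), Jensen's inequality over the $|Z_i|$, and (F2),
$$n\delta\ge\mathbb E\sup_{t\in T}\sum_{i\in I}Z_it_i\ge\sqrt{b/2}\;w(T,I).$$
As $b\ge n/(2|I|)$, for every $s\in[n]$ we obtain
$$w(T,I)\le2\delta\sqrt{n|I|}\le\gamma_s(s+|I|),\qquad\gamma_s=\delta\sqrt{n/s}.$$

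Proposition 4.1 now gives a message of length $CkL^2s$ within $128\gamma_s$ of $y$. Apply Lemma A.1 along $s=1,2,4,\dots$ as before, using $D_0\le36n\delta^2$. Each of the at most $CL$ terms is at most $CL\sqrt k\,\delta$, and the remainder is at most $C\delta$. ∎

### A.3 Proof of Corollary 3.3

Consider a class of scores in $[-1,1]$, with worst-case Rademacher complexity $R^*$ and worst-case expected deviation $\mathscr E^*$. We claim that
$$\frac{R^*}{14e}-\frac1{\sqrt n}\le\mathscr E^*\le4R^*+\frac4{\sqrt n}.\tag{2}$$
On $[-1,1]$ the loss lies in $[0,2]$ and has derivative $\sigma(v)-\sigma(v')$. Symmetrization and (F1) give the upper bound.

For the lower bound, fix a sample $S$. Draw $n$ pairs uniformly from it with replacement, and use the teacher $\psi\equiv2$. Each index is drawn exactly once with probability at least $1/e$. By Jensen's inequality as in Appendix A.2, the expected Rademacher complexity on the new sample is at least $1/e$ times that on $S$.

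The derivative of $\ell_{\rm d}(\cdot,2)$ is below $-1/7$ on $[-1,1]$. Applying (F1) to its inverse shows that passing to losses costs at most a factor $7$. By the reverse symmetrization inequality, the expected Rademacher complexity of the losses is at most $2\mathscr E^*+2/\sqrt n$. This proves (2).

When $\mathscr F=\mathscr G$, swapping $q_i$ and $d_i$ exchanges the two kinds of slices. So $\delta_n^*$ is determined by frozen document encoders alone. Combine (2) with Theorem 3.2. ∎

## B Deferred proofs from Section 4

### B.1 Proof of Proposition 4.1

**One tower.** Fix a probability vector $\mu$ on $[n]$, a slice $T$ and $t\in T$. We find a set $I$ with $|I|\le3s$ such that, for all $t'\in T$,
$$|t_i'-t_i|\le\gamma\ \text{ for all }i\in I\quad\Longrightarrow\quad\sum_i\mu_i|t_i'-t_i|\le16\gamma.\tag{3}$$
Include each $i$ in $I$ independently with probability $\pi_i=\min(1,s\mu_i)$, and put
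$$Y=\sup_{t'\in T}\sum_i(\pi_i-\mathbf 1_{i\in I})|t_i'-t_i|\ge0.$$
Then $\mathbb E|I|\le s$. Symmetrization and (F1) give $\mathbb EY\le2\,\mathbb Ew(T,I)\le4\gamma s$. By Markov's inequality, some outcome has $|I|\le3s$ and $Y\le12\gamma s$.

Under the premise of (3), $\sum_i\pi_i|t_i'-t_i|\le15\gamma s$. So indices with $\pi_i<1$ contribute at most $15\gamma$ to the sum in (3). The others lie in $I$ and contribute at most $\gamma$.

**Two towers.** Partition the unit ball into at most $(1+4/\gamma)^k$ cells of diameter at most $\gamma$. For every set of at most $3s$ indices, and every assignment of cells to them that is realized in $\mathscr F$, keep one realizing encoder. Call the resulting set $\mathscr F_0$, and define $\mathscr G_0$ likewise. Both have at most $\exp(CkLs)$ elements.

Fix $f$, $g$ and $\mu$. Applying (3) to $fg\in f\mathscr G$ gives $g_0\in\mathscr G_0$ with $\sum_i\mu_i|(fg-fg_0)_i|\le16\gamma$. Applying it to $fg_0\in\mathscr Fg_0$ then gives $f_0\in\mathscr F_0$ with
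$$\sum_i\mu_i|(fg-f_0g_0)_i|\le32\gamma.$$

By the minimax theorem, there is a random $t\in\mathscr F_0\mathscr G_0$ with $\mathbb E|(fg-t)_i|\le32\gamma$ for every $i$. Each coordinate has error above $128\gamma$ with probability at most $1/4$. By Hoeffding's inequality, the coordinatewise median of $\lceil CL\rceil$ independent draws is within $128\gamma$ of $fg$ everywhere, with positive probability. There are at most $\exp(CkL^2s)$ such medians. ∎

### B.2 A short list of anchors

**Lemma B.1.** *If $(a,b)$ and $(a',b')$ are independent copies of a bounded random pair of vectors in $\mathbb R^N$, then*
$$\mathbb E\langle a,b'\rangle^2\ge(\mathbb E|\langle a,b\rangle|)^2/N.$$

*Proof.* Let $\Sigma=\mathbb Ebb^\top$, with pseudoinverse $\Sigma^+$. Almost surely $b$ lies in the range of $\Sigma$. By Cauchy–Schwarz,
$$(\mathbb E|\langle a,b\rangle|)^2\le\mathbb E[a^\top\Sigma a]\;\mathbb E[b^\top\Sigma^+b]=\mathbb E\langle a,b'\rangle^2\cdot\operatorname{rank}\Sigma.\qquad∎$$

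Put $\eta=1/(C_1L)$ for a sufficiently large absolute constant $C_1$. Fix $s\ge1$ and $\gamma,p\in[n^{-4},1]$, and let
$$\beta=\frac\gamma{20}\sqrt{\frac pk},\qquad0<r^2\le\eta p\beta^2.$$
A *challenge* is a triple $(u,g,P)$ such that:

- $u=(u_i)_{i\in[n]}$ has $u_i\in\mathbb R^k$ and $|u_i|\le2$, and $u\mathscr G$ has an $r$-cover with at most $e^s$ points;
- $g\in\mathscr G$, $P\subset[n]$ and $|P|\ge pn$;
- $|(ug)_i|\ge\gamma$ for all $i\in P$.

An anchor $g'\in\mathscr G$ *exposes* the challenge if $|(ug')_i|\ge\beta$ for at least $\eta|P|$ indices $i\in P$.

**Lemma B.2.** *For any collection of at most $2^n$ challenges, there is a set $\Gamma\subset\mathscr G$ with $|\Gamma|\le\exp(CL^2s)$ that contains an exposing anchor for each.*

*Proof.* Consider any subcollection whose sets $P$ all have the same size. Draw $(u,g,P)$ and $(u',g',P')$ from it independently and uniformly. We show that
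$$\Pr[g'\text{ exposes }(u,g,P)]\ge\exp(-CL^2s).\tag{4}$$
This suffices. Applying (4) to the most common size, some anchor exposes a fraction at least $\phi=n^{-1}\exp(-CL^2s)$ of any remaining challenges. Greedy selection then finishes within $\lceil n/\phi\rceil$ steps.

To prove (4), we may assume $|P|=pn$, since increasing $p$ preserves the condition on $r$ and makes exposure harder. Put
$$\alpha=\gamma^2p^2/k,\qquad\kappa=10p\beta^2=\alpha/40,\qquad m=\lceil s/\eta\rceil.$$
As $\log(4/\kappa)\le CL$, we can choose $C_1$ so that $(4/\kappa)^{12\eta}\le2$.

**Typical tuples.** Fix a cover of $u\mathscr G$ for each challenge. For a cover point $x$, let $A_x=\{i\in P:|x_i|\ge2\beta\}$. Call $x$ *thin* if $|A_x|\le2\eta|P|$.

Call $I=(i_1,\dots,i_m)\in P^m$ *typical* for the challenge if, for every thin $x$, at most $12\eta m$ of its entries lie in $A_x$. A binomial variable $X$ satisfies $\Pr[X\ge a]\le2^{-a}$ whenever $a\ge6\mathbb EX$. Hence the fraction of atypical tuples in $P^m$ is at most $e^s2^{-12s}\le1/2$.

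Define
$$Q=\sum_{I\text{ typical for }(u,g,P)}\ \prod_{j=1}^m(ug')_{i_j}^2.$$

**A lower bound on $\mathbb EQ$.** For each $I\in[n]^m$, apply Lemma B.1 in dimension $k^m$ to
$$a=\mathbf 1\{I\text{ typical}\}\;u_{i_1}\otimes\dots\otimes u_{i_m},\qquad b=g_{i_1}\otimes\dots\otimes g_{i_m}.$$
Summing over $I$ and using Cauchy–Schwarz,
$$\mathbb EQ\ge\Big(\frac{\gamma^2}k\Big)^m\sum_I\Pr[I\text{ typical}]^2\ge\Big(\frac{\gamma^2}k\Big)^m\frac{(pn)^{2m}}{4n^m}=\frac{(\alpha n)^m}4.\tag{5}$$

**An upper bound on $Q$.** Always $Q\le(4n)^m$. Suppose now that $g'$ does not expose the challenge. Let $t=ug'$, and let $x$ be a cover point within $r$ of $t$.

Each $i\in A_x$ has $|t_i|\ge\beta$ or $|t_i-x_i|>\beta$. Thus $|A_x|\le\eta pn+nr^2/\beta^2\le2\eta pn$, and $x$ is thin. Moreover,
$$\sum_{i\in P\setminus A_x}t_i^2\le2nr^2+8\beta^2pn\le\kappa n.$$
Grouping typical tuples by which of their entries lie in $A_x$,
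$$Q\le\sum_{j\le12\eta m}\binom mj(4n)^j(\kappa n)^{m-j}\le(2\kappa n)^m(4/\kappa)^{12\eta m}\le\Big(\frac{\alpha n}{10}\Big)^m.$$

Comparing with (5), the probability of exposure is at least $\frac18(\alpha/4)^m$. Since $m\le CLs$, this proves (4). ∎

### B.3 A conditional mean makes few jumps

Let $X$ be a random vector in the unit ball of $\mathbb R^k$. Let $\mathcal W_0\subset\dots\subset\mathcal W_R$ be $\sigma$-fields with $\mathcal W_0$ trivial, and let $0<\lambda\le1$. Put
$$\Delta_\tau=\mathbb E[X|\mathcal W_\tau]-\mathbb E[X|\mathcal W_{\tau-1}],\qquad\Sigma_\tau=\operatorname{Cov}(X|\mathcal W_\tau)+\lambda\,\mathrm{Id}.$$
We say that $X$ *jumps* at time $\tau$ if $\Delta_\tau^\top\Sigma_\tau^{-1}\Delta_\tau\ge1$.

**Lemma B.3.** *For every $z\ge0$, the total number $Z$ of jumps satisfies*
$$\mathbb E(Z-z)_+\le3k\lambda^{-1}2^{-z/k}.$$

*Proof.* The law of total covariance and the determinant lemma give
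$$\mathbb E[\Sigma_\tau+\Delta_\tau\Delta_\tau^\top|\mathcal W_{\tau-1}]=\Sigma_{\tau-1},\qquad\det(\Sigma_\tau+\Delta_\tau\Delta_\tau^\top)=(1+\Delta_\tau^\top\Sigma_\tau^{-1}\Delta_\tau)\det\Sigma_\tau.$$
Let $Z_\tau$ count the jumps up to time $\tau$. Since $\det^{1/k}$ is concave on positive definite matrices, $(2^{Z_\tau}\det\Sigma_\tau)^{1/k}$ is a supermartingale.

It starts at a value at most $2$, and $(\det\Sigma_R)^{1/k}\ge\lambda$. Hence $\Pr[Z\ge a]\le2\lambda^{-1}2^{-a/k}$. Integrate over $a\ge z$. ∎

### B.4 Proof of Proposition 4.2

**Parameters.** Write $\delta=\delta_S$. By (F3), choose $r=C\delta\sqrt{nL/s}\ge\delta$ so that every set of complexity at most $2\delta$ has an $r$-cover with at most $e^s$ points. Fix one such cover for each set. Define
$$\Lambda=r\sqrt{4800k/\eta},$$
which has the stated size. Given $\gamma\in[\Lambda,1]$, put $p=\Lambda/\gamma$ and take $\beta$ as in Appendix B.2. Then $\gamma,p\in[n^{-4},1]$ and
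$$12r^2=\eta p\beta^2.\tag{6}$$

Set $\lambda=\beta^2/8$. Choose $z$ with $1\le z\le CkL$ such that the bound in Lemma B.3 is at most $p$. Finally, put
$$B=\lceil2z/\eta\rceil,\qquad J=\max(1,\lceil\log_2(1/p)\rceil),\qquad R=4JB.$$
Thus $J\le CL$ and $R\le CkL^3$.

**The message.** It is sent in $R$ rounds. Let $\mathcal W_\tau$ be generated by the first $\tau$ rounds, and let $f^{(\tau)}=\mathbb E[f|\mathcal W_\tau]$. This is a convex combination of members of $\mathscr F$, so
$$\operatorname{Rad}(f^{(\tau)}\mathscr G)\le\delta,\qquad\operatorname{Rad}\big((f-f^{(\tau)})\mathscr G\big)\le2\delta.$$

In round $\tau$, put $u=f-f^{(\tau-1)}$, and call $i$ *wrong* if $|(ug)_i|>\gamma$. For $0\le j<J$, let $P_{\tau,j}$ be the set of indices that are wrong in this round and were wrong in at least $jB$ earlier rounds.

Whenever $|P_{\tau,j}|\ge pn$, the triple $(u,g,P_{\tau,j})$ is a challenge. For fixed $\tau$ and $j$, at most $2^n$ challenges arise as $\varepsilon$ varies. Let $\Gamma_{\tau,j}$ be the list of anchors that Lemma B.2 provides for them. Round $\tau$ sends:

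1. for each $j$ with $|P_{\tau,j}|\ge pn$, an exposing anchor $g'\in\Gamma_{\tau,j}$ and a point $x$ of the cover of $\mathscr Fg'$ with $\|fg'-x\|_2\le r$;
2. a blank for every other $j$;
3. a point $v^{(\tau)}$ of the cover of $f^{(\tau-1)}\mathscr G$ with $\|f^{(\tau-1)}g-v^{(\tau)}\|_2\le r$.

Given the earlier rounds, a round has at most $\exp(CJL^2s)$ possible values. The total length is therefore at most $CRJL^2s\le CkL^6s$. Let $V$ be the coordinatewise lower median of $v^{(1)},\dots,v^{(R)}$. It is a function of the rounds, so it obeys the same length bound.

**Exposure produces jumps.** Fix $\tau$ and $j$. Condition on an atom of $\mathcal W_\tau$ on which entry $j$ of round $\tau$ is not blank. This fixes $g'$ and $x$. Define
$$\zeta_i=\langle f_i-f_i^{(\tau)},g_i'\rangle,\qquad\nu_i=\mathbb E[\zeta_i^2|\mathcal W_\tau].$$
The conditional mean minimizes squared error, so comparison with $x$ gives $\sum_i\nu_i\le nr^2$.

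Call $i$ *noisy* if $\nu_i>\beta^2/8$ or $|\zeta_i|>\beta/2$. By Markov's inequality and (6), the conditional expected number of noisy indices is at most $12nr^2/\beta^2=\eta pn$.

Suppose $|(ug')_i|\ge\beta$ and $i$ is not noisy. In the notation of Appendix B.3 with $X=f_i$,
$$|\langle\Delta_\tau,g_i'\rangle|=|(ug')_i-\zeta_i|\ge\beta/2,\qquad g_i'^\top\Sigma_\tau g_i'\le\nu_i+\lambda\le\beta^2/4.$$
Cauchy–Schwarz gives $\Delta_\tau^\top\Sigma_\tau^{-1}\Delta_\tau\ge1$, so $f_i$ jumps at time $\tau$.

Exposure supplies at least $\eta|P_{\tau,j}|$ indices of $P_{\tau,j}$ with $|(ug')_i|\ge\beta$. On blank outcomes, $|P_{\tau,j}|-pn$ is negative. Averaging over all outcomes,
$$\mathbb E\,\#\{i\in P_{\tau,j}:f_i\text{ jumps at }\tau\}\ge\eta\big(\mathbb E|P_{\tau,j}|-pn\big).\tag{7}$$

**Few indices are wrong often.** Let $U_j$ be the set of indices that are wrong in at least $jB$ rounds, and put $n_j=\mathbb E|U_j|$. Every $P_{\tau,j}$ is contained in $U_j$. Every index of $U_{j+1}$ belongs to $P_{\tau,j}$ in at least $B$ rounds.

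Let $Z^{(i)}$ be the total number of jumps of $f_i$. Sum (7) over $\tau$, and use $Z^{(i)}\le z+(Z^{(i)}-z)_+$ together with Lemma B.3:
$$\eta(Bn_{j+1}-Rpn)\le\mathbb E\sum_{i\in U_j}Z^{(i)}\le zn_j+pn.$$
Since $\eta B\ge2z\ge1$, it follows that
$$n_{j+1}\le n_j/2+(4J+1)pn.$$
Starting from $n_0=n$, we get $n_J\le11Jpn$.

**The median is accurate.** Suppose $i\notin U_J$ and $|V_i-y_i|>2\gamma$. At least $R/2$ rounds have $|v_i^{(\tau)}-y_i|>2\gamma$, while $i$ is wrong in fewer than $R/4$ rounds. So at least $R/4$ rounds have
$$|v_i^{(\tau)}-(f^{(\tau-1)}g)_i|>\gamma.$$
In each round this inequality holds for at most $nr^2/\gamma^2$ indices. Hence there are at most $4nr^2/\gamma^2\le pn$ such indices $i$. Altogether,
$$\frac1n\,\mathbb E\,\#\{i:|V_i-y_i|>2\gamma\}\le12Jp\le\frac{CL\Lambda}\gamma.\qquad∎$$
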